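# Revisiting Prompt Estimation in Prefix-tuning: A Short Proof via Key Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix-tuning adapts a frozen transformer by attaching trainable keys and values to its attention layers. Le et al. (2025) explained the benefit of tying keys to values by a convergence theorem: when both come from one prompt, least squares recovers the prompts at rate $\sqrt{\log(n)/n}$ in a Voronoi loss. We give a short, self-contained proof based on one exact identity, one Taylor expansion and one variance computation. It yields the sharper rate $n^{-1/2}$ in root mean square and requires only finite noise variance. The theorem needs a nondegeneracy condition that the original leaves implicit, which we state and verify. We also show that the companion theorem for one-layer networks is false as stated, and we prove a corrected version.

## 1 Introduction

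Prefix-tuning (Li & Liang, 2021) trains a few additional key and value vectors in each attention layer of a frozen model. An attention head can be read as a mixture of experts (MoE) to which these vectors add new experts (Le et al., 2024). Prompt learning then becomes a parameter estimation problem.

Le et al. (2025) used this view to study reparameterization. Their main result is a parametric estimation rate for shared prompts, stated for identical key and value prompts (their Theorem 4.2) and for prompts generated by a one-layer network (their Theorem 4.3). They contrast it with a lower bound for nonshared prompts (their Theorem 4.1).

Their proof first bounds the regression error using bracketing entropy and a general theorem of van de Geer (2000). It then bounds the Voronoi loss by the regression error, using separate expansions for two types of cells, nine families of coefficients, Fatou's lemma and an identifiability argument. The linear independence on which this second stage rests is asserted without proof.

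We work instead with the local moments of the keys. They are comparable to the regression error, and they also control the noise. The definition of least squares then gives the rate directly.

**Contribution.** **(i)** We prove a moment bound that holds for every parameterization of the prompts, without covering numbers, chaining or a preliminary consistency step. **(ii)** We deduce Theorem 4.2 of Le et al. (2025) without its logarithm. Our proof applies whenever the independence and identifiability properties used in theirs hold. **(iii)** We prove those properties for arbitrary bounded pre-trained experts, apart from at most one exceptional regression function, provided that the inputs have a density and some pre-trained score is nonconstant. **(iv)** We give a counterexample to their Theorem 4.3 and a corrected statement, and we strengthen their Theorem 4.1.

**Organization.** Section 2 recalls the model, and Section 3 introduces the identity and the moments. Section 4 states the results, and Section 5 discusses their limits. Proofs and related work are in the appendices. The complete proof of the main theorem consists of Section 3, Appendices A.1 and A.3, and Lemma B.1.

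**Notation.** We write $[n]=\{1,\dots,n\}$, use standard multi-index notation, and denote the coordinate vectors by $e_1,\dots,e_d$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the fixed model and the true parameters, but not on $n$ or the fitted parameters. An *exponential polynomial* is a finite sum $\sum_l\pi_l(x)e^{k_l^\top x}$ with real polynomials $\pi_l$ and $k_l\in\mathbb R^d$.

## 2 Background

### 2.1 The prefix MoE model

The known pre-trained experts enter through
$$
V(x)=\sum_{j=1}^N e^{x^\top A_j^0x+a_j^0},\qquad U(x)=\sum_{j=1}^N e^{x^\top A_j^0x+a_j^0}\,h(x,\eta_j^0).
$$
The matrices $B\in\mathbb R^{d\times d}$ and $C\in\mathbb R^{1\times d}$ are also known. A prefix expert with parameters $(b_i,p_i^K,p_i^V)$ has *weight*, *key* and *value*
$$
w_i=e^{b_i},\qquad k_i=Bp_i^K,\qquad v_i=Cp_i^V .
$$
We identify a mixing measure $G$ with its list of atoms and set
$$
P_G=\sum_i w_iv_ie^{k_i^\top x},\qquad Q_G=\sum_i w_ie^{k_i^\top x},\qquad D_G=V+Q_G,\qquad f_G=\frac{U+P_G}{D_G}.
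$$
The true measure $G_*$ has $L$ atoms $(w_j^*,k_j^*,v_j^*)$. As in Le et al. (2025), its keys are distinct. We abbreviate $f_{G_*},P_{G_*},Q_{G_*}$ to $f_*,P_*,Q_*$.

### 2.2 Voronoi losses

Suppose that the fitted atoms carry labels $\theta_i$ and the true atoms carry distinct labels $\theta_j^*$, all in a fixed bounded subset of a Euclidean space. Let $\mathcal V_j$ be the set of $i$ for which $\theta_j^*$ is a nearest true label to $\theta_i$. Following Manole & Ho (2022), define
$$
\mathcal D^\theta(G,G_*)=\sum_{j=1}^L\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|
+\sum_{j:|\mathcal V_j|=1}\sum_{i\in\mathcal V_j}w_i\|\theta_i-\theta_j^*\|
+\sum_{j:|\mathcal V_j|>1}\sum_{i\in\mathcal V_j}w_i\|\theta_i-\theta_j^*\|^2 .
$$

## 3 Motivation: Clearing the fitted denominator

Le et al. (2025) multiply $f_G-f_*$ by the true denominator, which leaves the varying function $f_G$ in their expansion. We multiply by the fitted denominator. Since $U+P_*=f_*(V+Q_*)$,
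$$
D_G\,(f_G-f_*)=R_G-f_*S_G,\qquad R_G:=P_G-P_*,\quad S_G:=Q_G-Q_*. \tag{1}
$$
Here $R_G$ and $S_G$ are sums of exponentials, and the values occur only as coefficients. It therefore suffices to expand in the keys.

**Key moments.** Assign each fitted key to a nearest true key, breaking ties by the smallest index. Let $I_j$ be the set of indices assigned to $k_j^*$, and put $\Delta_i=k_i-k_j^*$ for $i\in I_j$. For $|\alpha|\le2$, define
$$
s_{j,\alpha}=\sum_{i\in I_j}w_i\Delta_i^\alpha-w_j^*\mathbf 1_{\{\alpha=0\}},\qquad
r_{j,\alpha}=\sum_{i\in I_j}w_iv_i\Delta_i^\alpha-w_j^*v_j^*\mathbf 1_{\{\alpha=0\}},
$$
and let
$$
M=M(G)=\sum_{j=1}^L\sum_{|\alpha|\le2}\big(|r_{j,\alpha}|+|s_{j,\alpha}|\big).
$$
The weights are positive, so the diagonal second moments involve no cancellation:
$$
\sum_iw_i\|\Delta_i\|^2=\sum_{j=1}^L\sum_{l=1}^d s_{j,2e_l}\le M. \tag{2}
$$
This inequality controls both the Taylor remainder and the quadratic part of the Voronoi loss.

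## 4 Theoretical Analysis for Prompt Estimation

**Setting.** We observe i.i.d. pairs $(X_t,Y_t)$, $t\in[n]$, with
$$
Y_t=f_*(X_t)+\varepsilon_t,\qquad X_t\sim\mu,\qquad \mathbb E[\varepsilon_t\mid X_t]=0,\qquad \mathbb E\varepsilon_t^2<\infty .
$$
We fit at most $L'$ atoms, where $L'\ge L$. The only property of a least squares estimator $G$ that we use is
$$
\sum_{t=1}^n\big(Y_t-f_G(X_t)\big)^2\le\sum_{t=1}^n\big(Y_t-f_*(X_t)\big)^2. \tag{3}
$$

**Assumptions.**

*(H.1) (Boundedness) All triples $(w,k,v)$ lie in a compact set $\Lambda\subset(0,\infty)\times\mathbb R^d\times\mathbb R$. The support of $\mu$ is bounded, and the functions $h(\cdot,\eta_j^0)$ are bounded and measurable on it.*

*(H.2) (Nondegeneracy) If exponential polynomials $R,S$ satisfy $R=f_*S$ $\mu$-almost everywhere, then $R=S=0$.*

Le et al. (2025) use (H.1) in their Appendices B.2 and C.1, with $\Lambda$ the image of their compact parameter space. Assumption (H.2) supplies the linear independence and identifiability that their proof needs. Some condition of this kind is unavoidable. For example, if $U\equiv0$ and all true values vanish, then $f_*\equiv0$ whatever the weights are, and the weights cannot be estimated. The next result shows how rarely (H.2) fails.

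**Proposition 1.** *Suppose that $\mu$ has a Lebesgue density and that at least one form $x^\top A_j^0x$ is not identically zero.*

*(a) For arbitrary pre-trained experts, all choices of $G_*$ that violate (H.2) have the same regression function, $\mu$-almost everywhere.*

*(b) Suppose that $h(x,\eta)=\eta^\top x$, as in attention, and that some true key is nonzero. Then (H.2) fails if and only if $U\equiv0$ and all true values vanish.*

The proof is in Appendix B. We now state the bound from which all our rates follow. Let $\mathcal G=\bigcup_{\ell=1}^{L'}\Lambda^\ell$.

**Theorem 2.** *Under (H.1) and (H.2), there are random variables $Z_n$ with $\mathbb EZ_n^2\lesssim1/n$ such that, almost surely, every $G\in\mathcal G$ satisfying (3) has $M(G)\le Z_n$.*

The proof is in Appendix A.1. The theorem assumes no relation between keys and values.

### 4.1 Without Reparameterization (Nonshared Structures)

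Let $(b,p^K,p^V)$ range over a compact set $\Theta$ with nonempty interior, and let $\mathcal G_\ell(\Theta)$ be the set of measures with at most $\ell$ such atoms. The loss $\mathcal D_{1,r}(H,G)$ of Le et al. (2025) uses the cells generated by the labels $(p^K,p^V)$ of $G$. It is the sum of the weight term of Section 2.2 and
$$
\sum_j\sum_{i\in\mathcal V_j}w_i\big(\|\Delta p^K_{ij}\|^r+\|\Delta p^V_{ij}\|^r\big),
$$
where the differences are between atom $i$ of $H$ and atom $j$ of $G$.

**Proposition 3.** *Let $L'>L$ and $r\ge1$. Every estimator $\widehat G_n\in\mathcal G_{L'}(\Theta)$ satisfies*
$$
\sup_{G\in\mathcal G_{L'}(\Theta)\setminus\mathcal G_{L-1}(\Theta)}\mathbb E_{f_G}\,\mathcal D_{1,r}(\widehat G_n,G)\gtrsim1 .
$$

The proof is in Appendix A.2. This replaces the lower bound $n^{-1/2}$ in their Theorem 4.1 by a constant. The obstruction lies in the value prompts.

### 4.2 With Reparameterization (Shared Structures)

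#### 4.2.1 Simple linear setting

Let $p_i^K=p_i^V=p_i$, with $(b_i,p_i)$ in a compact set $\Omega$. The loss $\mathcal D_2$ of Le et al. (2025) is $\mathcal D^\theta$ with $\theta_i=p_i$.

**Theorem 4 (Main theorem).** *Assume (H.1) and (H.2), and let $B$ be invertible. Every least squares estimator $\bar G_n$ satisfies*
$$
\mathbb E\big[\mathcal D_2(\bar G_n,G_*)^2\big]\lesssim\frac1n .
$$
*In particular, $\mathcal D_2(\bar G_n,G_*)$ is $O_P(n^{-1/2})$, and hence $O_P(\sqrt{\log(n)/n})$.*

The proof is in Appendix A.3. A prompt fitted by one atom is thus estimated at rate $n^{-1/2}$, and a prompt fitted by several atoms at rate $n^{-1/4}$.

**Comparison of hypotheses.** Our proof uses (H.2) only through two consequences, and Theorems 2 and 4 remain valid if these are assumed in its place:

1. The functions $x^\alpha e^{k_j^{*\top}x}$ and $f_*(x)\,x^\alpha e^{k_j^{*\top}x}$, for $j\in[L]$ and $|\alpha|\le2$, are linearly independent in $L^2(\mu)$.
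2. If $G\in\mathcal G$ and $f_G=f_*$ $\mu$-almost everywhere, then every key of $G$ is a true key.

The first is the independence asserted in Steps 2 and 3 of the original proof. There it is written in the variable $B^\top x$, which also forces $B$ to be invertible. The second follows from the identifiability used in the global part of that proof. Hence we cover every case in which the original argument is valid.

The condition on $B$ cannot simply be omitted, since moving a prompt along $\ker B\cap\ker C$ does not change the regression function. For singular $B$, our proof gives the same rate for the labels $\theta_i=Bp_i$.

#### 4.2.2 One-layer neural network setting

Now put $u_i=W_1p_i$ and $z_i=W_2p_i$, where $p_i\in\mathbb R^{d'}$ and $W_1,W_2\in\mathbb R^{d\times d'}$ are learnable, and $(b_i,u_i,z_i)$ lies in a compact set $\Xi$. The prompts are $p_i^K=\bar\sigma_1(u_i)$ and $p_i^V=\bar\sigma_2(z_i)$, with the activations applied entrywise.

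The loss $\mathcal D_3$ of Le et al. (2025) uses the labels $(u_i,z_i)$ and adds the errors of the two blocks separately. Thus
$$
\mathcal D^{(u,z)}\le\mathcal D_3\le\sqrt2\,\mathcal D^{(u,z)}.
$$
Their Theorem 4.3 claims that $\mathcal D_3=O_P(\sqrt{\log(n)/n})$. It assumes a smoothness condition, which $\tanh$ satisfies, and that $\bar\sigma_2''$ is nonzero at the coordinates of each $z_j^*$. However, the data depend on the vector $z_j^*$ only through the scalar $C\bar\sigma_2(z_j^*)$.

**Proposition 5.** *Let $d=2$, $d'=L=1$, $B=I$, $C=(1,1)$, $\bar\sigma_1=\bar\sigma_2=\tanh$ and $\Xi=[-3,3]^5$. For $z$ on the arc*
$$
\Gamma=\{z\in(0,3)^2:\ \tanh z^{(1)}+\tanh z^{(2)}=2\tanh1\},
$$
*let $G_z$ have $b_*=0$, $p_*=1$, $W_{*,1}=(1,1)^\top$ and $W_{*,2}=z$. Any sequence of estimators with atoms in $\Xi$ is $\mathcal D_3$-consistent at $G_z$ for at most one $z\in\Gamma$.*

The proof is in Appendix A.4. Every $G_z$ meets the hypotheses of their Theorem 4.3, so that theorem is false. Adding (H.2) does not repair it, because every $G_z$ satisfies (H.2) in the setting of Proposition 1(b).

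What is missing is a condition under which the scalar values determine $W_2$.

*(H.3) The vectors $u_1^*,\dots,u_L^*$ span a space of dimension $d'$. Moreover, on each bounded set of matrices $W$, with a constant that may depend on the set,*
$$
\|W-W_{*,2}\|\lesssim\sum_{j=1}^L\big|C\bar\sigma_2(Wp_{*,j})-v_j^*\big| .
$$

**Example.** Assumption (H.3) holds if $d=d'=1$, $\bar\sigma_2=\tanh$, $C\ne0$ and $u_1^*\ne0$. It fails in Proposition 5.

**Theorem 6.** *Assume (H.1) and (H.2). Let $B$ be invertible, let both activations be twice continuously differentiable, and let $\bar\sigma_1'$ have no zeros. Then every least squares estimator $\widetilde G_n$ satisfies*

*(a) $\mathbb E[\mathcal D^{u}(\widetilde G_n,G_*)^2]\lesssim1/n$;*

*(b) $\mathbb E[\mathcal D_3(\widetilde G_n,G_*)^2]\lesssim1/n$, if (H.3) also holds.*

The proof is in Appendix A.5. Neither part requires $\bar\sigma_2''\ne0$.

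## 5 Discussion and Conclusion

The rate for shared prompts follows from a bound on the key moments that holds with or without sharing. Sharing makes the value prompts recoverable from quantities that are already well estimated. The identity map does this automatically, while a freely learnable layer need not.

As in the original theorem, our constants depend on $G_*$, and we claim no uniformity as true keys merge. The analysis concerns one scalar output of one head. We do not characterize all one-layer models in which $\mathcal D_3$ has the parametric rate.

## References

- N. Bariletto, H. Nguyen, N. Ho and A. Rinaldo. On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551, 2026.
- J. Chen. Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23, 1995.
- E. Gassiat and R. van Handel. The local geometry of finite mixtures. *Transactions of the AMS*, 366, 2014. arXiv:1202.3482.
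- F. J. Hickernell. A generalized discrepancy and quadrature error bound. *Mathematics of Computation*, 67:299–322, 1998.
- M. Le et al. Mixture of experts meets prompt-based continual learning. *NeurIPS*, 2024.
- M. Le, C. Nguyen, H. Nguyen, Q. Tran, T. Le and N. Ho. Revisiting prefix-tuning: Statistical benefits of reparameterization among prompts. *ICLR*, 2025. arXiv:2410.02200.
- X. L. Li and P. Liang. Prefix-tuning: Optimizing continuous prompts for generation. *ACL*, 2021.
- T. Manole and N. Ho. Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*, 2022.
- H. Nguyen, N. Ho and A. Rinaldo. On least square estimation in softmax gating mixture of experts. arXiv:2402.02952, 2024.
- H. Nguyen, N. Ho and A. Rinaldo. Convergence rates for softmax gating mixture of experts. arXiv:2503.03213, 2025.
- J. Rynkiewicz. Asymptotics for regression models under loss of identifiability. arXiv:1309.3912, 2013.
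- S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

---

# Supplement to "Revisiting Prompt Estimation in Prefix-tuning"

Appendix A proves the estimation results. Appendix B proves an elementary independence lemma and Proposition 1. Appendix C discusses related work.

## A Proofs

### A.1 Proof of Theorem 2

Fix a closed cube $K$ whose interior contains the support of $\mu$. For smooth $\psi$, put
$$
\|\psi\|_K=\max_{|\beta|\le d}\ \sup_K|\partial^\beta\psi|.
$$
The product rule gives $\|\psi\psi'\|_K\lesssim\|\psi\|_K\|\psi'\|_K$. By (H.1), $D_G$ is bounded below on $K$ and $\|D_G\|_K\lesssim1$, uniformly in $G$. Hence $\|1/D_G\|_K\lesssim1$. Also, $f_*$ is bounded on the support of $\mu$.

**Step 1: The moments are comparable to the error.**

**Lemma A.1.** *For all $G\in\mathcal G$,*
$$
\|R_G\|_K+\|S_G\|_K\lesssim M(G)\lesssim\|f_G-f_*\|_{L^2(\mu)} .
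$$

*Proof.* Let $\phi_{j,\alpha}(x)=x^\alpha e^{k_j^{*\top}x}/\alpha!$ and $\rho=\max_i\|\Delta_i\|$. For $i\in I_j$, Taylor's formula in $k$, applied to $e^{k^\top x}$ and its $x$-derivatives, gives
$$
\Big\|e^{k_i^\top x}-\sum_{|\alpha|\le2}\Delta_i^\alpha\phi_{j,\alpha}\Big\|_K\lesssim\|\Delta_i\|^3 .
$$
Sum these expansions with coefficients $w_iv_i$, and then with coefficients $w_i$. Since the values are bounded, (2) yields
$$
\Big\|R_G-\sum_{j,\alpha}r_{j,\alpha}\phi_{j,\alpha}\Big\|_K+\Big\|S_G-\sum_{j,\alpha}s_{j,\alpha}\phi_{j,\alpha}\Big\|_K\lesssim\sum_iw_i\|\Delta_i\|^3\le\rho M. \tag{4}
$$
As $\rho$ is bounded, the first inequality follows.

For the second inequality, by (1) it suffices to show that $F(G):=\|R_G-f_*S_G\|_{L^2(\mu)}\gtrsim M$.

*Local part.* The $\phi_{j,\alpha}$ are linearly independent by Lemma B.1. By (H.2), the finite family $\{\phi_{j,\alpha},\,f_*\phi_{j,\alpha}\}$ is therefore linearly independent in $L^2(\mu)$. Equivalence of norms in finite dimension and (4) give constants $c_1,c_2>0$ with
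$$
F(G)\ge(c_1-c_2\rho)M .
$$
This settles the case $\rho\le\rho_0:=c_1/(2c_2)$.

*Global part.* The function $\rho=\max_i\min_j\|k_i-k_j^*\|$ is continuous, so $\{G\in\mathcal G:\rho\ge\rho_0\}$ is compact. On this set, $S_G$ contains with positive coefficient an exponential whose key is not a true key. Thus $S_G\ne0$ by Lemma B.1, and $F(G)>0$ by (H.2). By continuity, $F\gtrsim1\gtrsim M$ on this set. ∎

**Step 2: One random variable controls all smooth functions.**

Let $\mathbb P_n$ denote the average over the pairs $(X_t,\varepsilon_t)$. Let $\mathbb P$ denote integration over an independent copy $(X,\varepsilon)$.

**Lemma A.2.** *Let $\xi=\xi(X,\varepsilon)$ be square integrable. There is a random variable $T_n\ge0$ with $\mathbb ET_n^2\lesssim1/n$ such that, almost surely, for all smooth $\psi$ simultaneously,*
$$
\big|(\mathbb P_n-\mathbb P)[\xi\,\psi(X)]\big|\le T_n\|\psi\|_K .
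$$

*Proof.* Fix a smooth function $\chi$ that equals $1$ on the support of $\mu$ and is supported in the interior of $K$. For $x$ in the support of $\mu$, the fundamental theorem of calculus in each coordinate gives
$$
\psi(x)=\int_K\mathbf 1_{\{y\le x\}}\ \partial_1\cdots\partial_d(\chi\psi)(y)\,dy,
$$
where $y\le x$ is meant coordinatewise. The derivative is at most $c\|\psi\|_K$ in absolute value, with $c$ depending only on $\chi$. By Fubini's theorem, the claimed inequality holds with
$$
T_n=c\int_K\big|(\mathbb P_n-\mathbb P)[\xi\mathbf 1_{\{y\le X\}}]\big|\,dy .
$$
For each $y$, the centered i.i.d. average inside the integral has variance at most $\mathbb E\xi^2/n$. By Cauchy–Schwarz, $\mathbb ET_n^2\le c^2\operatorname{vol}(K)^2\,\mathbb E\xi^2/n$. ∎

**Step 3: The least squares inequality.**

Let $G$ satisfy (3), and put $g=f_G-f_*$. Then $\mathbb P_n[2\varepsilon g-g^2]\ge0$, while $\mathbb P[2\varepsilon g-g^2]=-\|g\|^2_{L^2(\mu)}$. Therefore
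$$
\|g\|_{L^2(\mu)}^2\le(\mathbb P_n-\mathbb P)[2\varepsilon g-g^2]. \tag{5}
$$
By (1), $g=\psi_1-f_*\psi_2$ with $\psi_1=R_G/D_G$ and $\psi_2=S_G/D_G$. Hence
$$
2\varepsilon g-g^2=2\varepsilon\,\psi_1-2\varepsilon f_*\,\psi_2-\psi_1^2+2f_*\,\psi_1\psi_2-f_*^2\,\psi_2^2 .
$$
Each of the five terms has the form $\xi\psi$, where $\xi$ is square integrable and does not depend on $G$. In each term $\psi$ is smooth and $\|\psi\|_K\lesssim M$, by Lemma A.1 and $M\lesssim1$.

Let $T_n'$ be the sum of the five variables supplied by Lemma A.2. Lemma A.1 and (5) give
$$
M^2\lesssim\|g\|_{L^2(\mu)}^2\lesssim T_n'M .
$$
Thus $M\lesssim T_n'$, and a constant multiple of $T_n'$ serves as $Z_n$. ∎

### A.2 Proof of Proposition 3

Choose an interior point $(b,p^K,p^V)$ of $\Theta$ and a small vector $e\ne0$. For $t=1,2$, let $G_t$ consist of the two atoms $(b,p^K,p^V\pm te)$ and $L-1$ fixed atoms whose key prompts are distinct and differ from $p^K$. The terms $\pm tCe$ cancel, so $f_{G_1}=f_{G_2}$.

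Let $H\in\mathcal G_{L'}(\Theta)$. Its weights are bounded below. If $\mathcal D_{1,r}(H,G_1)$ is small, the cell of $(p^K,p^V+e)$ is nonempty, and so $H$ has an atom near that point. This atom is bounded away from all atoms of $G_2$. Consequently,
$$
\mathcal D_{1,r}(H,G_1)+\mathcal D_{1,r}(H,G_2)\gtrsim1
$$
for every $H$. Set $H=\widehat G_n$ and take expectations under the common law of the data. ∎

### A.3 Proof of Theorem 4

**Lemma A.3.** *Suppose that, whenever $M$ is sufficiently small, $\|\theta_i-\theta_j^*\|\lesssim\|\Delta_i\|+M$ for all $j$ and all $i\in I_j$. Then $\mathcal D^\theta(G,G_*)\lesssim M$ for all $G$.*

*Proof.* The loss is bounded, so we may assume that $M$ is small. The weights are bounded below, so (2) gives $\|\Delta_i\|\lesssim\sqrt M$. For $i\in I_j$, the distance $\|\theta_i-\theta_j^*\|$ is then less than half the minimum separation of the true labels. Hence $\mathcal V_j=I_j$ for all $j$.

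The weight term of the loss is now $\sum_j|s_{j,0}|\le M$. If $I_j=\{i\}$, then $w_i\Delta_i=(s_{j,e_l})_{l\in[d]}$, so this cell contributes $O(M)$. The quadratic terms contribute $O(M+M^2)$ by (2). ∎

In the simple linear setting, $\|p_i-p_{*,j}\|\le\|B^{-1}\|\,\|\Delta_i\|$ for $i\in I_j$. Lemma A.3 and Theorem 2 give $\mathcal D_2(\bar G_n,G_*)\lesssim M(\bar G_n)\le Z_n$, which proves Theorem 4. ∎

### A.4 Proof of Proposition 5

All the $G_z$ have the same weight, key and value, so they generate the same law for the data. Since $L=1$, every fitted atom belongs to the single cell, and its weight is at least $e^{-3}$. If $\mathcal D_3(\widetilde G_n,G_z)\to0$ in probability, the vector $W_2p_1$ of the first fitted atom must therefore converge to $z$ in probability. Under a single law, this can hold for at most one $z$. ∎

### A.5 Proof of Theorem 6

By Theorem 2, it suffices to check the hypothesis of Lemma A.3, so assume that $M$ is small. Each $I_j$ is then nonempty, because $|s_{j,0}|<w_j^*$, and its keys are close to $k_j^*$ by (2).

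**Part (a).** The map $\kappa(u)=B\bar\sigma_1(u)$ is a twice continuously differentiable diffeomorphism onto an open set, and $k_i=\kappa(u_i)$. Its inverse is Lipschitz near the true keys. Hence $\|u_i-u_j^*\|\lesssim\|\Delta_i\|$ for $i\in I_j$.

**Part (b).** By (H.3), the $p_{*,j}$ span $\mathbb R^{d'}$ and $W_{*,1}$ has a left inverse $\Pi$. For $i\in I_j$, the vector $\Pi W_1p_i=\Pi u_i$ is close to $p_{*,j}$. These vectors therefore span $\mathbb R^{d'}$, so $\Pi W_1$ is invertible.

Put $W=W_2(\Pi W_1)^{-1}$, so that $z_i=W\Pi u_i$. We have $\|W\|\lesssim1$, because $W$ maps a small perturbation of a fixed basis into a bounded set. Thus $v_i=\varphi(k_i)$, where
$$
\varphi(k)=C\bar\sigma_2\big(W\Pi\kappa^{-1}(k)\big)
$$
has uniformly bounded derivatives up to order two near the true keys. Taylor's formula and (2) give
$$
w_j^*v_j^*+r_{j,0}=\sum_{i\in I_j}w_i\varphi(k_i)=(w_j^*+s_{j,0})\,\varphi(k_j^*)+\sum_{l=1}^ds_{j,e_l}\,\partial_l\varphi(k_j^*)+O(M).
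$$
It follows that $C\bar\sigma_2(Wp_{*,j})=\varphi(k_j^*)=v_j^*+O(M)$. By (H.3), $\|W-W_{*,2}\|\lesssim M$. Finally, for $i\in I_j$,
$$
\|z_i-z_j^*\|\le\|W\Pi(u_i-u_j^*)\|+\|(W-W_{*,2})p_{*,j}\|\lesssim\|\Delta_i\|+M .
$$
Lemma A.3 now applies to the labels $(u_i,z_i)$. ∎

## B Additional Proofs

### B.1 Independence of exponentials

**Lemma B.1.** *Let $g_1,\dots,g_m$, with $m\ge1$, be distinct real polynomials on $\mathbb R^d$ that vanish at the origin. Let $\pi_1,\dots,\pi_m$ be nonzero real polynomials. Then $\sum_l\pi_le^{g_l}$ is nonzero Lebesgue-almost everywhere.*

*Proof.* Choose $y$ such that all $\pi_l(y)$ are nonzero and all $g_l(y)$ are distinct. For $l\ne l'$, the polynomial $t\mapsto g_l(ty)-g_{l'}(ty)$ vanishes at $0$ but not at $1$. It therefore tends to $+\infty$ or $-\infty$ at least linearly as $t\to+\infty$. One term of the sum thus dominates all the others along this ray, and the sum is not identically zero. A real-analytic function on $\mathbb R^d$ that is not identically zero has a zero set of measure zero. ∎

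### B.2 Proof of Proposition 1

Group equal quadratic forms to write $V=\sum_qc_qe^q$ with $c_q>0$, and fix a nonzero form $q_0$ in this sum. Since $\mu$ has a density, Lemma B.1 has two consequences.

- A nonzero exponential polynomial is nonzero $\mu$-almost everywhere. A failure of (H.2) therefore means that $f_*=R/S$ almost everywhere, for exponential polynomials $R$ and $S\ne0$.
- Suppose that $\sum_qT_qe^q=0$ $\mu$-almost everywhere, where the $q$ are distinct quadratic forms (zero allowed) and the $T_q$ are exponential polynomials. Then every $T_q$ vanishes.

**Part (a).** Suppose that $f_G=R/S$ and $f_{G'}=R'/S'$. We have
$$
f_G\,(V+Q_G)-P_G=U=f_{G'}\,(V+Q_{G'})-P_{G'} .
$$
Multiplying by $SS'$ shows that $(RS'-R'S)V$ agrees almost everywhere with an exponential polynomial. Comparing coefficients of $e^{q_0}$ gives $RS'=R'S$. Hence $f_G=f_{G'}$ almost everywhere.

**Part (b).** For linear experts, $U=\sum_qc_q\lambda_qe^q$ with linear forms $\lambda_q$. Suppose that $f_*=R/S$, so that $S(U+P_*)=R(V+Q_*)$. Comparing coefficients of $e^{q_0}$ gives $R=\lambda_{q_0}S$, and therefore
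$$
U+P_*=\lambda_{q_0}(V+Q_*).
$$
By Lemma B.1, this identity holds everywhere. For each $k_j^*\ne0$, comparing the polynomial coefficients of $e^{k_j^{*\top}x}$ gives $\lambda_{q_0}\equiv v_j^*$. A constant linear form is zero, so both vanish.

At least one such $j$ exists, and hence $U+P_*\equiv0$. At most one true key is zero, and evaluation at $x=0$ shows that its value also vanishes. Thus all true values vanish and $U\equiv0$. Conversely, in that case $(R,S)=(0,1)$ violates (H.2). ∎

## C Related Work

**Prompt and expert estimation.** The model, the losses and the target rates are those of Le et al. (2025). Identity (1) is their decomposition with the roles of $G$ and $G_*$ exchanged. Proposition 3 uses their construction of splitting a value prompt, with the added observation that the split leaves the regression function unchanged. Their two-stage proof follows Nguyen et al. (2024), and the same scheme appears for related models in Nguyen et al. (2025) and Bariletto et al. (2026). We know of no other proof of the prefix-tuning rates.

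**Local geometry of mixtures.** Second-order independence and the positivity behind (2) go back to Chen (1995). Gassiat & van Handel (2014) showed that the distance between location mixtures is comparable to a sum of local moments of orders zero, one and two. Lemma A.1 is an analogue for prefix MoE models, and it is easier because $L'$ is fixed and the weights are bounded below. Voronoi losses are due to Manole & Ho (2022), and Lemma B.1 is classical.

**Rates without logarithms.** Controlling the fluctuation of each fitted function relative to its own error is an established idea. Gassiat & van Handel (2014) obtain entropy bounds for normalized mixture classes, and Rynkiewicz (2013) uses a Donsker property for over-parameterized least squares. We use Lemma A.2 in place of these tools. That lemma is a weighted form of the Koksma–Hlawka–Zaremba argument from numerical integration; see Hickernell (1998).
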